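# DC Microgrids with Nested Nonlinear Distributed Control: The Least Leakage for Scalable Local Stability under Time-Scale Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nested controller of Skaga, Sadabadi and Bergna-Diaz keeps the converter voltages of a DC microgrid within limits. Its stability certificate requires integrator leakage, which degrades current sharing. This paper determines how far the leakage can be reduced when one tuning rule must serve all network sizes, topologies and ratios of integrator time constants. The integrators are assumed sufficiently slow, and the controller's two auxiliary regularization terms are set to zero. Suppose the generator ratings differ by a factor of at most $\kappa=e^{\varepsilon}$. For $1<\kappa\le3$, the least normalized leakage that guarantees local exponential stability is $\varepsilon^2\exp(-2\pi^2/\varepsilon)$, up to absolute constant factors. The lower bound comes from an unstable radial feeder, so it also limits every global certificate. Global exponential stability is proved for normalized leakage above $\sinh^2(\varepsilon/4)$, but the exact order of the global threshold remains open. On the original benchmark, whose individually tuned leakages range from 14 to 46, a leakage of 0.005 suffices locally and 15.5 globally.

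**Index Terms.** Nonlinear nested control, integrator leakage, scalable stability, fundamental limitations, proportional current sharing.

## I. Introduction

The distributed generators (DGs) of a DC microgrid should share the load in proportion to their ratings while their voltages stay in a prescribed band. Nested control assigns these tasks to two loops. A distributed outer loop estimates the average per-unit current, and a local integrator tracks this estimate through a saturating function. Leakage in the integrator helps stability, but it leaves a steady-state sharing error. It is therefore important to know how much leakage stability requires.

### A. Literature Review and Research Gap

The architecture was introduced for DC networks in [2] and analyzed for AC networks in [3]. Certificates for DC networks with fast and slow communication appear in [4] and [5]. The closest work is [1], where only the local integrators are slow. There, global exponential stability (G.E.S.) is derived from a monotonicity condition on the reduced dynamics. The condition is enforced through Geršgorin discs, and the leakage must be recomputed when the topology changes.

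These conditions are sufficient only. They do not show whether the leakage is needed by the controller or merely by the proof.

The reduced Jacobian involves a rank-one perturbation of an M-matrix. Related perturbations can be unstable [6], [7], but those results concern neither resistive networks with nearly equal ratings nor the leakage needed to restore stability. Topology-independent tests based on admittance phases are given in [8]. We know of no published lower bound on the leakage of the nested controller.

### B. Contributions

Let $b$ be the leakage divided by the loop gain, as defined in (2) below. For the controller of [1], with sufficiently slow integrators and zero regularization terms, we prove the following.

- **Global certificate.** If $b>\sinh^2(\varepsilon/4)$, every network is G.E.S. (Theorem 1). The condition of [1] can require $b$ of order one even for equal ratings.
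- **Local certificate.** For $1<\kappa\le3$, an explicit leakage of order $\varepsilon^2e^{-2\pi^2/\varepsilon}$ makes every equilibrium of every network locally exponentially stable (Theorem 2).
- **Matching lower bound.** With a smaller constant factor, some radial feeder with unequal integrator time constants is unstable (Theorem 3). A version with identical controllers and linear leakage loses one factor of $\varepsilon$ (Corollary 1).

Both certificates combine Tellegen's theorem [9] with a nonlinear monotone test function. Such test functions are familiar from the $L^p$ theory of symmetric Markov semigroups [10]. The main new ingredient is a test function built on a logarithmic spiral.

The unstable feeder resembles a tapered phase-shift oscillator [11]. Its balance between phase lag and attenuation is analogous to the dissipation–coherence trade-off proposed in [12]. No result of [10]–[12] is used.

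Section II gives the model, Section III the certificates, and Section IV the lower bound. Section V treats the benchmark of [1], and Section VI concludes.

## II. System Modeling and Control Framework

We write $\mathrm j$ for the imaginary unit and identify $\mathbb C$ with $\mathbb R^2$, so that $\langle z,z'\rangle=\operatorname{Re}(\bar z z')$. A map $\Phi$ on a Euclidean space is *monotone* if $\langle\Phi(z)-\Phi(z'),z-z'\rangle\ge0$ for all $z,z'$. For $n$ DGs, let $\Pi=\mathbb I-\mathbf 1\mathbf 1^\top/n$.

### A. Dynamical Model of the Closed-Loop DC Microgrid

Let $r_i$ be the rated current of DG $i$, and let $\Lambda=\operatorname{diag}(1/r_i)$. The closed loop of [1] is

$$
\begin{aligned}
L^{\mathcal G}\dot I^{\mathcal G}&=\omega(v)-\mu\Lambda\lambda-\beta^{\mathcal G}V^{\mathcal N}-R^{\mathcal G}I^{\mathcal G},\\
L^{\mathcal E}\dot I^{\mathcal E}&=-\beta^{\mathcal E}V^{\mathcal N}-R^{\mathcal E}I^{\mathcal E},\\
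C^{\mathcal N}\dot V^{\mathcal N}&=\beta^{\mathcal E\top}I^{\mathcal E}+\beta^{\mathcal G\top}I^{\mathcal G}-GV^{\mathcal N}-I^{\rm cte},\\
\tau\dot v&=-\Gamma(v)+K(\lambda-\Lambda I^{\mathcal G}),\\
\tau_p\dot\lambda&=\Lambda I^{\mathcal G}-\lambda-\mathcal L\zeta-k\mathcal L\lambda,\\
\tau_d\dot\zeta&=\mathcal L\lambda-B_\zeta\zeta .
\end{aligned}\tag{1}
$$

The superscripts $\mathcal G,\mathcal E,\mathcal N$ refer to generators, lines and buses. The matrices $\beta^{\mathcal G},\beta^{\mathcal E}$ are incidence matrices, and $\mathcal L$ is the communication Laplacian. The nonlinearities act componentwise:

$$\omega(v_i)=V^*+\Delta\tanh(v_i/\Delta),\qquad \Gamma_i(v_i)=(\rho(v_i)+B_i)v_i .$$

Here $B_i\ge0$ is the permanent leakage, and $\rho$ is the non-permanent (anti-windup) leakage.

**Assumption 1 (Network).** The resistance, inductance, capacitance, load-conductance, gain and time-constant matrices are positive diagonal, and $k>0$. Each DG feeds one bus, and DGs may share a bus. The vector $I^{\rm cte}$ is an arbitrary constant. The communication graph is connected and undirected.

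**Assumption 2 (Leakage).** The function $\rho$ is $C^1$, even, nonnegative and nondecreasing on $[0,\infty)$, and $\rho(v)v$ is Lipschitz.

This covers the function used in [1], as well as $\rho\equiv0$. It implies $\min_v\Gamma_i'(v)=\rho(0)+B_i$.

**Assumption 3 (Time-Scale Separation).** We have $\tau=T\tau^0$, where $\tau^0$ is fixed and $T$ is large. Moreover, $\mu=0$ and $B_\zeta=0$, and $\zeta$ is taken modulo multiples of $\mathbf 1$.

In [1], $\mu$ and $B_\zeta$ are introduced for the proof and chosen negligibly small. Throughout, the required size of $T$ may depend on the microgrid.

### B. Scalable Leakage Thresholds

A microgrid *has rating ratio at most* $\kappa=e^\varepsilon$ if $\max_i r_i\le\kappa\min_i r_i$. Define

$$g=\max_i\frac1{R_i^{\mathcal G}r_i},\qquad b=\min_i\frac{\rho(0)+B_i}{gK_i}.\tag{2}$$

The *normalized leakage* $b$ depends only on generator data.

**Definition 1.** The threshold $b_{\rm loc}(\kappa)$ is the infimum of all $b_0>0$ with the following property. In every microgrid satisfying Assumptions 1–3, with rating ratio at most $\kappa$ and $b\ge b_0$, every equilibrium is locally exponentially stable for all sufficiently large $T$. The threshold $b_{\rm glob}(\kappa)$ is defined in the same way for G.E.S.

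## III. System Steady State and Stability

### A. Equilibrium Analysis

The fast state $z=(I^{\mathcal G},I^{\mathcal E},V^{\mathcal N},\lambda,\zeta)$ obeys

$$\dot z=A_fz+B_f\omega(v)+\text{const}.$$

This is a cascade of a strictly dissipative RLC circuit and the communication layer. In the unforced communication layer, restricted to $\mathbf 1^\top\tau_d\zeta=0$, the energy $\lambda^\top\tau_p\lambda+\zeta^\top\tau_d\zeta$ has derivative $-2\lambda^\top(\mathbb I+k\mathcal L)\lambda$. LaSalle's principle therefore shows that $A_f$ is Hurwitz.

For frozen $v$, the currents converge to $Y\omega(v)+I^0$. Here $Y$ is the conductance matrix of the resistive network seen from the sources, and $I^0$ is constant. Each $\lambda_i$ converges to the mean per-unit current. The reduced system is thus

$$\tau\dot v=-\Gamma(v)-K\Pi\Lambda\,(Y\omega(v)+I^0).\tag{3}$$

If $b>0$, then $\Gamma$ is a homeomorphism. Since $\omega$ is bounded, Brouwer's theorem gives an equilibrium. At any equilibrium, the sharing error is

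$$\bar\lambda_i-\bar I_i^{\mathcal G}/r_i=\Gamma_i(\bar v_i)/K_i.\tag{4}$$

### B. Singular Perturbation and a Network Inequality

Put $\mathcal A=\Pi\Lambda Y/g$. In the slow time $t/T$, the Jacobian of (3) is

$$\mathcal J=-(\tau^0)^{-1}\big[\operatorname{diag}\Gamma_i'(\bar v_i)+gK\mathcal A\operatorname{diag}\omega'(\bar v_i)\big].$$

We use the standard eigenvalue separation theorem [13, Ch. 2]. As $T\to\infty$, $n$ eigenvalues of the linearization of (1) equal $(s+o(1))/T$, where $s$ runs through the eigenvalues of $\mathcal J$. The others converge to the eigenvalues of $A_f$.

Hence, for all large $T$, the equilibrium is locally exponentially stable if $\mathcal J$ is Hurwitz. It is unstable if $\mathcal J$ has an eigenvalue with positive real part.

The next lemma contains everything the certificates need about the topology.

**Lemma 1 (Network Inequality).** Let $u_1,\dots,u_n$ be vectors in a Euclidean space. Define

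$$p_i=\frac1{g}\sum_l(\Lambda Y)_{il}u_l,\qquad \lambda=\frac1n\sum_ip_i,\qquad a_i=\lambda-p_i,\qquad W_i=u_i+a_i .$$

Then $a=-\mathcal Au$ and $\sum_ia_i=0$. Moreover, every monotone map $\Phi$ satisfies

$$\sum_ir_i\langle\Phi(W_i)-\Phi(\lambda),\,\lambda-a_i\rangle\ge0.\tag{5}$$

*Proof.* The first two claims follow from the definitions. Apply the source voltages $u_i$, coordinate by coordinate, to the resistive network with $I^{\rm cte}=0$. DG $i$ then delivers the current $gr_ip_i$.

Since $R_i^{\mathcal G}\ge1/(gr_i)$, its output resistor contains a point at resistance $1/(gr_i)$ from the source. The potential there is $u_i-p_i=W_i-\lambda$. Beyond these points lies a grounded resistor network, into which the currents $gr_ip_i$ are injected.

Let $\Psi(x)=\Phi(x+\lambda)-\Phi(\lambda)$, which vanishes at ground potential. Pair Kirchhoff's current law at each node with $\Psi$ of that node's potential, and sum. This shows that $g$ times the left side of (5) is a sum of terms

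$$\langle\Psi(x)-\Psi(x'),x-x'\rangle/R,$$

one for each resistor $R$ with end potentials $x,x'$. Every term is nonnegative. ∎

### C. Lyapunov Stability Analysis

We use the following theorem of Barker, Berman and Plemmons [14]. For a real square matrix $A$, there is a positive diagonal matrix $h$ with $hA+A^\top h\succ0$ if and only if $AX$ has a positive diagonal entry for every nonzero $X\succeq0$.

**Theorem 1 (Global Exponential Stability).** Let Assumptions 1–3 hold, and let the rating ratio be at most $\kappa=e^\varepsilon\ge1$. If

$$b>\sinh^2(\varepsilon/4)=\frac{(\sqrt\kappa-1)^2}{4\sqrt\kappa},$$

then (1) has a G.E.S. equilibrium for all sufficiently large $T$.

*Proof.* *Step 1: Diagonal stability.* Suppose that $A=b\mathbb I+\mathcal A$ fails the criterion above. Write the offending $X$ as the Gram matrix of vectors $u_i$, not all zero. In the notation of Lemma 1, $\langle u_i,a_i\rangle\ge b|u_i|^2$ for every $i$. Substituting $u_i=W_i-a_i$ gives

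$$(1+2b)\langle W_i,a_i\rangle\ge b|W_i|^2+(1+b)|a_i|^2\ge2\sqrt{b(1+b)}\,|W_i||a_i| .$$

In particular, $W_i=0$ implies $a_i=0$.

Write $b=\sinh^2\vartheta$ with $\vartheta>\varepsilon/4$. Take the monotone map $\Phi(W)=W/|W|$, with $\Phi(0)=0$. Then

$$\langle\Phi(W_i),a_i\rangle\ge\tanh(2\vartheta)|a_i|,\qquad \langle\Phi(W_i)-\Phi(\lambda),\lambda\rangle\le0 .$$

Let $r_0$ be the harmonic mean of the largest and smallest ratings. From (5) and $\sum_i a_i=0$,

$$\tanh(2\vartheta)\sum_ir_i|a_i|\le\Big|\sum_ir_ia_i\Big|=\Big|\sum_i(r_i-r_0)a_i\Big|\le\tanh(\varepsilon/2)\sum_ir_i|a_i| .$$

Thus all $a_i$ vanish, and so do all $u_i$. This contradiction shows that a suitable $h=\operatorname{diag}(h_i)$ exists.

*Step 2: Composite Lyapunov function.* Fix an equilibrium, and put

$$\tilde v=v-\bar v,\qquad u=\omega(v)-\omega(\bar v),\qquad y=z-\bar z+A_f^{-1}B_fu .$$

Then $u_i^2\le\tilde v_iu_i$ and $\dot y=A_fy+A_f^{-1}B_f\dot u$. Below, $c$ and $C$ denote positive constants independent of $T$. Consider the Persidskii-type function [15]

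$$U=\sum_i\frac{h_i\tau_i}{gK_i}\int_{\bar v_i}^{v_i}(\omega(x)-\omega(\bar v_i))\,dx .$$

By Step 1,

$$\dot U\le-b\sum_ih_i(\tilde v_iu_i-u_i^2)-u^\top hAu+C|u||y|\le-c\,\tilde v^\top u+C|u||y| .$$

Since $\omega'$ decays exponentially, $\omega'(v_i)|\tilde v_i|\le C|u_i|$. Hence $|\dot u|\le C(|u|+|y|)/T$.

Let $A_f^\top S+SA_f=-\mathbb I$, and put $\mathcal U=U+\sqrt T\,y^\top Sy$. For large $T$,

$$\dot{\mathcal U}\le-\tfrac c2\,\tilde v^\top u-\tfrac{\sqrt T}2|y|^2\le-c_T\,\mathcal U$$

with $c_T>0$. The last step uses that each integral in $U$ is at most $\tilde v_iu_i$.

On bounded sets, $\mathcal U$ is comparable to $|\tilde v|^2+|y|^2$. This gives exponential stability uniformly on each bounded set. Also, $\omega$ is bounded, $A_f$ is Hurwitz and $b>0$. The state error is therefore bounded by an exponentially decaying multiple of its initial value plus a fixed constant. The two estimates together give G.E.S. ∎

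**Remark 1.** The condition in [1, Theorem 2] requires the symmetric part of $\operatorname{diag}\Gamma_i'+gK\mathcal A\operatorname{diag}\omega'$ to be positive definite. Take two identical DGs on one bus, so that $\mathcal A=\Pi$. At the slopes $\omega'=(1,1/7)$, the symmetric part of $\Pi\operatorname{diag}\omega'$ has the eigenvalue $-1/14$. The condition thus needs a leakage slope above $gK/14$ at that state. Theorem 1 accepts every $b>0$ for this microgrid.

### D. Small-Signal Stability Analysis

For $1<\kappa\le3$, define

$$M=2\kappa-1,\quad q=\frac{\ln M}{\pi},\quad m_0=\frac{M+M^{-1}}2,\quad H=\Big(\frac M{m_0}\Big)^{4/q^2},\quad b_+(\kappa)=\frac{2q^2}{H}.\tag{6}$$

With $\ell=\ln M$, we have

$$\ln H=\frac{4\pi^2}{\ell}\Big(1-\frac{\ln\cosh\ell}{\ell}\Big).$$

This is decreasing in $\ell$. Evaluating at $\kappa=3$ gives $\ln H>9.9$, $q^2<0.263$ and $b_+<10^{-3}$ throughout the range. Since $\ell=2\varepsilon-\varepsilon^2+O(\varepsilon^3)$,

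$$b_+(\kappa)=\Big(\frac{8e^{\pi^2}}{\pi^2}+o(1)\Big)\varepsilon^2e^{-2\pi^2/\varepsilon}\qquad(\varepsilon\to0).\tag{7}$$

**Lemma 2 (Spiral Test Function).** Let $1<\kappa\le3$. There is a monotone map $\Phi:\mathbb C\to\mathbb C$ with $\Phi(1)=0$ such that

$$E:=\langle\Phi(W)+w,\chi W\rangle-\operatorname{Re}\Phi(W)>0\tag{8}$$

whenever $W\in\mathbb C$, $w\in[1,\kappa]$, $|\chi|\le1$, $\operatorname{Im}\chi\ge0$ and $\operatorname{Re}\chi\ge b_+/(1+b_+)$.

*Proof.* *Step 1: Definition.* Write $W=\xi e^{\mathrm j\theta}$. Let $\theta=\phi$ in the upper half-plane and $\theta=\pi+\phi$ in the lower one, with $0\le\phi\le\pi$. For $1\le\xi\le H$, put $m=m_0\xi^{q^2/4}\in[m_0,M]$ and

$$
\begin{aligned}
P&=\min\{\kappa,\ (m-\kappa+1)Me^{-q\phi}\},& w_0&=\kappa&&\text{(upper half-plane)},\\
P&=\max\{1,\ me^{-q\phi}\},& w_0&=1&&\text{(lower half-plane)}.
\end{aligned}
$$

For $\xi>H$, put $P(\xi,\theta)=P(H,\theta)+\frac{Mq^2}4(\xi/H-1)$. Define

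$$
\Phi(W)=\begin{cases}Pe^{\mathrm j\theta}-w_0,&\xi\ge1,\\[2pt] \xi\,\Phi(e^{\mathrm j\theta})-(1-\xi)\frac{\kappa+1}2,&\xi<1.\end{cases}
$$

Note that $e^{q\pi}=M$ and $m_0=\kappa-1+\kappa/M\le\kappa$. For $1\le\xi\le H$, both half-plane formulas therefore give $0$ on the positive real axis and $-m-1$ on the negative one. Hence $\Phi$ is continuous and locally Lipschitz, and $\Phi(1)=0$.

For $0\le x\le\pi/2$,

$$e^{qx}\cos x\le e^{qx-x^2/2}\le e^{q^2/2}<1.15.\tag{9}$$

We have $P\ge\kappa e^{-q\phi}$ in the upper half-plane, and $P\ge m_0e^{-q\phi}$ in both. Also $m_0>\kappa-\frac12\ge\frac54(\kappa-1)$. Thus (9) gives

$$P>(\kappa-1)\max\{\cos\phi,0\}\qquad(\xi\ge1).\tag{10}$$

*Step 2: Monotonicity.* By mollification, it suffices to show that the symmetric part of the Jacobian is positive semidefinite almost everywhere. For $\xi>1$, this symmetric part is, in the polar frame,

$$\frac1\xi\begin{pmatrix}\xi P_\xi&P_\theta/2\\P_\theta/2&P\end{pmatrix}.$$

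We therefore need $4P\,\xi P_\xi\ge P_\theta^2$.

- For $1<\xi<H$, either $P$ is locally constant, or $P_\theta=-qP$ and $\xi P_\xi\ge q^2P/4$.
- For $\xi>H$, we have $\xi P_\xi\ge Mq^2/4$ and $P_\theta^2\le q^2P(H,\theta)^2\le q^2MP$.

The inequality holds in both cases.

For $\xi<1$, let $D=(\kappa-1)/2\le1$, $P=P(1,\theta)$ and $A=P-D\cos\phi$. Then

$$\Phi+\tfrac{\kappa+1}2=\xi(A+\mathrm jD\sin\phi)e^{\mathrm j\theta}.$$

The symmetric part of the Jacobian has diagonal entries $A,P$ and off-diagonal entry $A_\theta/2$. Here $A_\theta=P_\theta+D\sin\phi$ with $P_\theta\in\{0,-qP\}$, so $|A_\theta|\le\max\{qP,1\}$.

By (10), $A\ge P/2$, and hence $4AP\ge2P^2\ge q^2P^2$. If $\phi\le\pi/2$, then $P\ge1$, because $\kappa\ge\sqrt M$. If $\phi\ge\pi/2$, then $A\ge P\ge\kappa/M>1/2$. In both cases $4AP\ge1$. Thus $4AP\ge A_\theta^2$, as required.

*Step 3: The real part.* For $\xi\ge1$, the quantity $\operatorname{Re}\Phi=P\cos\theta-w_0$ can be positive only in two regions: the fourth quadrant, and the first quadrant with $\xi>H$.

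In the fourth quadrant with $\xi\le H$, we have $me^{-q\phi}=(\xi/H)^{q^2/4}e^{q(2\pi-\theta)}$. By (9) and Bernoulli's inequality,

$$\operatorname{Re}\Phi\le\max\{0,\ (e^2\xi/H)^{q^2/4}-1\}\le1.85\,q^2\xi/H .$$

In particular, $\operatorname{Re}\Phi\le0$ on the unit circle, since $H>e^2$. Because $M/4<1.85$, the bound $\operatorname{Re}\Phi\le1.85\,q^2\xi/H$ extends to all $\xi\ge1$.

*Step 4: Inequality (8).* Let $\xi\ge1$ and $d=|w-w_0|\le\kappa-1$. In both half-planes, $(w-w_0)e^{-\mathrm j\theta}=-de^{-\mathrm j\phi}$. Therefore, by (10),

$$\langle\Phi+w,\chi W\rangle=\xi\big[(P-d\cos\phi)\operatorname{Re}\chi+d\sin\phi\operatorname{Im}\chi\big]>0.\tag{11}$$

This proves (8) wherever $\operatorname{Re}\Phi\le0$.

In the fourth quadrant, $\cos\phi\le0$ and $P\ge1$. In the first quadrant with $\xi>H$, $P\ge\kappa$. So $P-d\cos\phi\ge1$ in both remaining regions, and there

$$E\ge\xi\Big(\frac{b_+}{1+b_+}-\frac{1.85\,q^2}H\Big)>0 .$$

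Finally, let $\xi<1$. Use (11) and $\operatorname{Re}\Phi\le0$ on the unit circle, together with $|\chi W|\le1$. These give

$$E\ge(1-\xi)\Big(\tfrac{\kappa+1}2-\big|w-\tfrac{\kappa+1}2\big|\Big)\ge1-\xi>0 .\qquad∎$$

**Theorem 2 (Local Exponential Stability).** Let Assumptions 1–3 hold, and let the rating ratio be at most $\kappa\in(1,3]$. If $b\ge b_+(\kappa)$, then every equilibrium of (1) is locally exponentially stable for all sufficiently large $T$.

*Proof.* Suppose that $\mathcal J\hat v=s\hat v$ with $\hat v\ne0$ and $\operatorname{Re}s\ge0$. By conjugation, assume $\operatorname{Im}s\ge0$. Apply Lemma 1 to $u_i=\omega'(\bar v_i)\hat v_i\in\mathbb C$. The eigenvalue equation becomes

$$a_i=\sigma_iu_i,\qquad \sigma_i=\frac{\tau_i^0s+\Gamma_i'(\bar v_i)}{gK_i\,\omega'(\bar v_i)}.\tag{12}$$

Since $0<\omega'\le1$, we have $\operatorname{Re}\sigma_i\ge b$ and $\operatorname{Im}\sigma_i\ge0$. Hence $a_i=\chi_iW_i$, where $\chi_i=1-1/(1+\sigma_i)$ satisfies the hypotheses of Lemma 2.

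If $\lambda=0$, then (5) with the identity map gives $\sum_ir_i\operatorname{Re}\chi_i\,|W_i|^2\le0$. This forces $u=0$, which is impossible. We may therefore rescale $\hat v$ so that $\lambda=1$.

Put $w_i=(\max_l r_l)/r_i\in[1,\kappa]$. Then $\sum_ir_iw_ia_i=0$. With $\Phi$ from Lemma 2, inequality (5) yields

$$\sum_ir_i\big[\langle\Phi(W_i)+w_i,\chi_iW_i\rangle-\operatorname{Re}\Phi(W_i)\big]\le0 .$$

Every term is positive by (8), a contradiction. Hence $\mathcal J$ is Hurwitz. ∎

## IV. Tuning Limits for Stability Guarantees

### A. An Unstable Radial Feeder

We construct a growing mode whose bus voltages make almost one turn of a logarithmic spiral. Its rating-weighted sharing errors nearly cancel. A small rating mismatch then makes the unweighted errors cancel exactly, as the outer loop requires.

**Theorem 3 (Instability).** There is an absolute constant $c>0$ such that the following holds for every $\kappa=e^\varepsilon\in(1,3]$ and every

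$$0\le b\le c\,\varepsilon^2e^{-2\pi^2/\varepsilon}.$$

There is a microgrid satisfying Assumptions 1–3, with normalized leakage $b$ and rating ratio at most $\kappa$, that has an equilibrium which is unstable for all sufficiently large $T$.

Its buses form a path. All DGs have the same gain, the same leakage and the same value of $R_i^{\mathcal G}r_i$, while their time constants $\tau_i^0$ differ. At the equilibrium, sharing is exact and all converter voltages equal $V^*$. The inductances, capacitances and communication layer are arbitrary.

*Proof.* We take $g=K_i=1$. Let $\delta>0$ be small, and put

$$y_*=2\pi-2\delta,\qquad H_*=e^{y_*/\delta},\qquad s=\delta^2+\mathrm j .$$

Assume $0\le b\le\delta^2/H_*$. All constants in $O(\cdot)$ are absolute.

A DG with unit slope, time constant $\tau$ and bus-voltage perturbation $V$ has $u=V+p$. By (12), in a mode with eigenvalue $s$ and $\lambda=1$, its per-unit current must be

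$$p=\frac{1-\sigma V}{1+\sigma},\qquad \sigma=b+s\tau.\tag{13}$$

*Step 1: A continuous feeder.* For $0\le y\le y_*$, let $x=e^{-y/(2\delta)}$ and $m=\delta+3\delta^2$. Prescribe

$$V=x^{-2}e^{\mathrm jy},\qquad \tau=\delta x,\qquad J=(1+\mathrm j\delta)(e^{my}-x^2)e^{\mathrm jy}.$$

Here $J$ is the line current towards $y=0$. It vanishes at $y=0$. Elsewhere it is a positive multiple of $dV/dy$, as Ohm's law requires.

Write $\sigma=\delta x(\nu+\mathrm j)$. Since $x\ge H_*^{-1/2}$, we have $\delta^2\le\nu\le2\delta^2$ for small $\delta$. We solve Kirchhoff's law

$$dJ/dy+rp=GV\tag{14}$$

for a real rating density $r(y)$ and a real load density $G(y)$. Direct calculation gives

$$e^{-\mathrm jy}\,dJ/dy=[3\delta^2+\mathrm j(1+m\delta)]e^{my}+(\delta+\delta^{-1})x^2 .$$

It also gives $|1+\sigma|^2e^{-\mathrm jy}p=F_1-\mathrm jF_2$, where

$$
\begin{aligned}
F_1&=(1+\nu\delta x)\cos y-\delta x\sin y-\delta^2(1+\nu^2)-\nu\delta/x,\\
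F_2&=(\delta/x)\,Q,\qquad Q=1+x^2\cos y+(\delta^{-1}+\nu x)\,x\sin y .
\end{aligned}
$$

The solution of (14) is therefore

$$r=\frac{(1+m\delta)e^{my}|1+\sigma|^2}{F_2},\qquad \frac G{x^2}=(\delta+\delta^{-1})x^2+e^{my}\Big[3\delta^2+(1+m\delta)\frac{F_1}{F_2}\Big].$$

On $[0,1]$, we have $Q\ge1$ and $F_1\ge-\nu\delta/x$, so $F_1/F_2\ge-\nu$. On $[1,y_*]$, we have $x\le e^{-1/(2\delta)}$, so $Q-1$ and $F_1/F_2+\nu$ are exponentially small in $1/\delta$. Hence $r$ and $G$ are continuous and strictly positive on $[0,y_*]$.

*Step 2: The weighted sharing error.* Put $f=r(1-p)$. Then

$$f=(1+m\delta)(1+\bar\sigma)(\nu+\mathrm j)\,e^{(m+\mathrm j)y}\,\frac{1+x^2e^{-\mathrm jy}}{Q}.$$

With $\psi=(\delta^{-1}+\nu x)x\sin y/Q$, this reads

$$f=\mathrm je^{(m+\mathrm j)y}(1-\psi)+O(\delta^2+\delta x+x^2y).$$

The error term has integral $O(\delta^2)$. The function $\psi$ is exponentially small on $[1,y_*]$. On $[0,1]$, it satisfies $0\le\psi\le\min\{1,(\delta^{-1}+\nu)xy\}$. Thus

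$$0\le\int_0^1\psi\,dy\le5\delta,\qquad \int_0^1y\psi\,dy=O(\delta^2).$$

Moreover,

$$\int_0^{y_*}\mathrm je^{(m+\mathrm j)y}dy=\frac{\mathrm j}{m+\mathrm j}\big(e^{my_*-2\mathrm j\delta}-1\big)=2\pi\delta-2\mathrm j\delta+O(\delta^2).$$

Consequently, for some $\gamma\in[2,7]$,

$$\int_0^{y_*}f\,dy=2\pi\delta-\mathrm j\gamma\delta+O(\delta^2),\qquad \int_0^{y_*}|f-\mathrm je^{\mathrm jy}|\,dy=O(\delta).\tag{15}$$

*Step 3: The terminal bus.* At $y_*$, place a bus with voltage $V_*=H_*e^{-2\mathrm j\delta}$ and time constant

$$\tau_*=\alpha\delta/H_*,\qquad \alpha=2\gamma/(1+\gamma).$$

By (13), $p_*=1-\mathrm j\alpha\delta+O(\delta^2)$. Kirchhoff's law at this bus is $r_*p_*=J(y_*)+G_*V_*$. After multiplication by $e^{2\mathrm j\delta}$, it becomes

$$r_*\big(1+\mathrm j(2-\alpha)\delta+O(\delta^2)\big)=(e^{my_*}-H_*^{-1})(1+\mathrm j\delta)+G_*H_* .$$

The imaginary and real parts give

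$$r_*=\tfrac{\gamma+1}2+O(\delta)>0,\qquad G_*H_*=\tfrac{\gamma-1}2+O(\delta)>0 .$$

Hence

$$r_*(1-p_*)=\mathrm j\gamma\delta+O(\delta^2).\tag{16}$$

This cancels the imaginary term in (15).

*Step 4: Finitely many buses.* Keep $\delta$ fixed, and let $h=y_*/(N+\frac12)$. Place buses at $y_l=(l+\frac12)h$ for $l=0,\dots,N$, and put $V_l=V(y_l)$. Use $(\tau_l,p_l)=(\tau(y_l),p(y_l))$ for $l<N$, and $(\tau_*,p_*)$ for $l=N$.

Join buses $l-1$ and $l$ by the conductance $|J(lh)|/|V_l-V_{l-1}|$. Since

$$V_l-V_{l-1}=2V(lh)\sinh\big((\delta^{-1}+\mathrm j)h/2\big),$$

this line carries $J(lh)$ times a unimodular factor. The factor is independent of $l$ and tends to $1$ as $h\to0$.

At each bus, solve Kirchhoff's law for a real total rating $r_l$ and a real load conductance $G_l$. This is possible because $p_l$ and $V_l$ are linearly independent over $\mathbb R$. As $h\to0$, uniformly in $l<N$,

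$$r_l=h\,(r(y_l)+o(1)),\qquad G_l=h\,(G(y_l)+o(1)),$$

while $(r_N,G_N)\to(r_*,G_*)$. All these numbers are positive for small $h$.

Put $f_l=r_l(1-p_l)$. For small enough $h$, (15) and (16) give

$$\sum_lf_l=2\pi\delta+O(\delta^2),\qquad \min_{|z|=1}\sum_l|\langle z,f_l\rangle|\ge4-O(\delta).$$

The convex set $\{\sum_lt_lf_l: t_l\in[-\eta,\eta]\}$ has support function $\eta\sum_l|\langle z,f_l\rangle|$. It therefore contains $-\sum_lf_l$ for some $\eta=\pi\delta/2+O(\delta^2)$. Thus there are weights $w_l\in[1-\eta,1+\eta]$ with

$$\sum_lw_lr_l(1-p_l)=0.\tag{17}$$

*Step 5: Generators.* At bus $l$, install $n_l=\lceil n'w_lr_l\rceil$ identical DGs, where $n'$ is large. Give each of them rating $r_l/n_l$, resistance $n_l/r_l$, time constant $\tau^0_i=\tau_l$ and leakage $\rho(0)+B_i=b$.

Choose $\bar\lambda\in(0,V^*)$, and set $I_l^{\rm cte}=\bar\lambda r_l-G_l(V^*-\bar\lambda)$. Then $\bar v=0$ is an equilibrium. All bus voltages equal $V^*-\bar\lambda$, and all per-unit currents equal $\bar\lambda$.

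The vectors that are constant on each bus form an invariant subspace of $\mathcal J$, of dimension $N+1$. The restriction of $\mathcal J$ depends on the counts $n_l$ only through the averaging weights $n_l/n$. As $n'\to\infty$, these tend to $w_lr_l/\sum_{l'}w_{l'}r_{l'}$.

By Step 4, the nonzero source perturbation $u_l=V_l+p_l$ produces the per-unit currents $p_l$. By (17), their average with the limiting weights is $1$. By (13),

$$(\tau_ls+b)u_l=1-p_l .$$

So the limiting matrix has the eigenvalue $s$, and $\operatorname{Re}s>0$. By continuity, $\mathcal J$ has an eigenvalue with positive real part for all large $n'$.

The logarithm of the rating ratio tends to at most

$$\ln\frac{1+\eta}{1-\eta}=\pi\delta+O(\delta^2).$$

Choose $\delta=\varepsilon/\pi-C\varepsilon^2$ with a large absolute constant $C$. For $\varepsilon$ at most some absolute $\varepsilon_0$, this bound is less than $\varepsilon$, and $\delta^2/H_*\ge c\,\varepsilon^2e^{-2\pi^2/\varepsilon}$. For $\varepsilon_0<\varepsilon\le\ln3$, use the construction for $\varepsilon_0$ and decrease $c$. ∎

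**Remark 2.** For each fixed large $T$, the instability persists for sufficiently small $\mu,B_\zeta>0$. Adjusting $I^{\rm cte}$ preserves an equilibrium with $\bar v=0$, $\bar\zeta=0$ and exact sharing. Its Jacobian depends continuously on $\mu$ and $B_\zeta$.

The time constants above vary widely along the feeder. Saturation can produce the same effect with identical controllers.

**Corollary 1 (Identical Controllers).** Let $\rho\equiv0$ and $1<\kappa\le3$. There is an absolute constant $c'>0$ such that the following holds whenever $0\le b\le c'\varepsilon^3e^{-2\pi^2/\varepsilon}$. Some radial microgrid satisfying Assumptions 1–3, with rating ratio at most $\kappa$, normalized leakage $b$ and identical $\tau_i,K_i,B_i$, has an equilibrium that is unstable for all sufficiently large $T$.

*Proof.* Carry out Steps 1–4 with zero leakage. The smallest time constant is $\tau_*\ge\delta/H_*$. Install the DGs as in Step 5, but give all of them time constant $\tau_*$ and leakage $b\le\delta^2\tau_*/2$. This covers the stated range of $b$.

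Choose $\bar v_l$ with $\omega'(\bar v_l)=\tau_*/\tau_l$. The number $s'=s-b/\tau_*$ has positive real part, and

$$(\tau_*s'+b)/\omega'(\bar v_l)=s\tau_l .$$

Thus (12) holds for the same mode, with eigenvalue $s'$.

To obtain an equilibrium with these slopes, take two copies of the feeder and join their terminal buses by a line. Assign $\bar v_l$ to one copy and $-\bar v_l$ to the other. Then $\sum_i\Gamma_i(\bar v_i)=0$, so the per-unit currents $\bar\lambda-b\bar v_i$ have mean $\bar\lambda$ and satisfy (4). They determine the bus voltages, and Kirchhoff's law determines $I^{\rm cte}$.

Since $\omega'$ is even, the mode can be taken equal on both copies. The joining line then carries no modal current, and the continuity argument of Step 5 applies. ∎

### B. The Leakage Threshold

**Theorem 4 (Least Scalable Leakage).** There are absolute constants $c,C>0$ such that, for $\kappa=e^\varepsilon\in(1,3]$, the thresholds of Definition 1 satisfy

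$$c\,\varepsilon^2e^{-2\pi^2/\varepsilon}\le b_{\rm loc}(\kappa)\le C\,\varepsilon^2e^{-2\pi^2/\varepsilon}$$

and

$$b_{\rm loc}(\kappa)\le b_{\rm glob}(\kappa)\le\sinh^2(\varepsilon/4).$$

*Proof.* The lower bound is Theorem 3. The upper bound on $b_{\rm loc}$ follows from Theorem 2, (7) and the continuity of $b_+$. Global exponential stability implies local exponential stability, and the last bound is Theorem 1. ∎

## V. Case Study

The table lists sufficient values of the normalized leakage, rounded upwards.

| Rating ratio $\kappa$ | G.E.S. (Theorem 1) | Local stability (Theorem 2) |
|---|---|---|
| 1.5 | 0.0104 | $1.7\times10^{-18}$ |
| 2 | 0.0304 | $1.1\times10^{-9}$ |
| 3 | 0.0774 | $2.5\times10^{-5}$ |

The benchmark of [1] has ratings $(12,4,8,8)$ A, output resistances $(0.075,0.06,0.0825,0.09)\ \Omega$ and $K_i=48$. Hence $\kappa=3$ and $gK_i=200$. Strategy 1 of [1] uses the permanent leakages $(16,46,17,14)$.

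Under Assumption 3, the common value $B_i=15.5$ gives G.E.S., and $B_i=0.005$ gives local exponential stability. Both values remain valid after any change of lines or loads. They also remain valid after adding any number of DGs with the same gain, ratings between 4 and 12 A, and $R_i^{\mathcal G}r_i\ge0.24$ V. The required $T$ may change, and we do not claim that the values of $\tau$ simulated in [1] suffice.

By (4), the choice $B_i=0.005$ contributes less than $6\times10^{-4}$ p.u. to the sharing error of any DG with $|\bar v_i|\le5$ V. This range covers more than 96% of the voltage band.

## VI. Conclusion and Future Work

Once any rating mismatch is allowed, the nested controller needs positive leakage to be stable on all networks, however slow its integrators are. For local stability under Assumptions 1–3 and rating ratios up to 3, the least normalized leakage has order $\varepsilon^2e^{-2\pi^2/\varepsilon}$. No certificate based only on the rating ratio and the normalized leakage can go below this order, and Theorem 2 attains it.

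Two questions remain open. The global threshold is only located between this quantity and $\sinh^2(\varepsilon/4)$. The time-scale separation needed at such small leakage has also not been quantified.

## References

[1] C. Skaga, M. S. Sadabadi and G. Bergna-Diaz, "DC microgrids with nested nonlinear distributed control: Scalable large-signal stability and voltage containment," arXiv:2602.14725, 2026.

[2] B. Abdolmaleki and G. Bergna-Diaz, "A nonlinear control framework for optimal load-sharing and voltage containment in DC networks," *IEEE Trans. Power Syst.*, vol. 38, 2023.

[3] B. Abdolmaleki, J. W. Simpson-Porco and G. Bergna-Diaz, "Distributed optimization for reactive power sharing and stability of inverter-based resources under voltage limits," arXiv:2302.09241, 2023.

[4] C. Skaga, M. S. Sadabadi and G. Bergna-Diaz, "Stability of DC microgrids with nested nonlinear control frameworks: The fast communication scenario," arXiv:2511.10401, 2025.

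[5] C. Skaga, M. S. Sadabadi and G. Bergna-Diaz, "Large-signal stability guarantees for a DC microgrid with nested nonlinear distributed control: The slow communication scenario," arXiv:2511.10380, 2025.

[6] J. Bierkens and A. Ran, "A singular M-matrix perturbed by a nonnegative rank one matrix has positive principal minors; is it D-stable?" arXiv:1312.2491, 2013.

[7] B. Anehila and A. C. M. Ran, "A note on a conjecture concerning rank one perturbations of singular M-matrices," arXiv:2007.11453, 2020.

[8] S. Chevalier et al., "Network topology invariant stability certificates for DC microgrids with arbitrary load dynamics," arXiv:2011.06707, 2020.

[9] P. Penfield, R. Spence and S. Duinker, *Tellegen's Theorem and Electrical Networks*. MIT Press, 1970.

[10] V. A. Liskevich and M. A. Perelmuter, "Analyticity of submarkovian semigroups," *Proc. Amer. Math. Soc.*, vol. 123, 1995.

[11] P. G. Sulzer, "The tapered phase-shift oscillator," *Proc. IRE*, vol. 36, 1948.

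[12] L. Oberreiter, U. Seifert and A. C. Barato, "Universal minimal cost of coherent biochemical oscillations," *Phys. Rev. E*, vol. 106, 014106, 2022.

[13] P. Kokotović, H. K. Khalil and J. O'Reilly, *Singular Perturbation Methods in Control: Analysis and Design*. SIAM, 1999.

[14] G. P. Barker, A. Berman and R. J. Plemmons, "Positive diagonal solutions to the Lyapunov equations," *Linear Multilinear Algebra*, vol. 5, pp. 249–256, 1978.

[15] E. Kaszkurewicz and A. Bhaya, *Matrix Diagonal Stability in Systems and Computation*. Birkhäuser, 2000.
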